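# Learning in Heterogeneous Networks at the Communication Cost of the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must be exchanged by agents who hold differently distributed data and fit nonparametric models coupled by proximity constraints. For every convex model class and all convex Lipschitz losses, we show that the answer on a fixed network is the fat-shattering dimension of the class, up to logarithmic factors and a constant change of scale. Solving the network problem therefore costs about as much as transmitting its solution once. When the agents seek a common model, the cost per link depends on the number of agents only through logarithms. The protocol runs exponential weights over random convex cells of the class and refines the cells as it goes. For Sobolev kernels of order $s$ in dimension $p$, accuracy $\varepsilon$ costs $\tilde\Theta(\varepsilon^{-p/s})$ bits per link. For Gaussian kernels with freely adapted bandwidths it costs $\tilde\Theta(\varepsilon^{-1})$ bits. The stochastic primal-dual method for this problem uses order $\varepsilon^{-2}$ messages.

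## I. Introduction

Sensors at different locations observe related but distinct phenomena. Pradhan, Bedi, Koppel and Rajawat [1] model this by giving each agent its own function in a reproducing kernel Hilbert space (RKHS) and constraining neighbors to make similar predictions. This relaxes the consensus formulation of [2]. For their algorithm, HALK, they report optimality gap $\varepsilon$ and feasibility on average after $O(\varepsilon^{-2})$ iterations, with $O(\varepsilon^{-2p})$ dictionary elements. Every iteration sends a sample point and a function value across every edge. They leave open the reduction of this traffic, and they treat adaptive kernel bandwidths only in experiments.

The size of the model is a natural target for the traffic, since an agent may have to learn its whole function from its neighbors. It is not clear that this target can be met. A nonsmooth local risk can be much harder to describe than its minimizer, and with heterogeneous data no agent's risk resembles another's. Without convexity the target is out of reach: agnostic classification with a class of VC dimension one can cost $\tilde\Omega(1/\varepsilon)$ [10]. We show that convexity of the class and the losses is enough.

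| Method | Function class | Communication per link |
|---|---|---|
| HALK [1] | RKHS | $O(\varepsilon^{-2})$ messages |
| Sketched gradient descent [5] | Euclidean ball of linear models | $\tilde O(\varepsilon^{-2})$ bits |
| Cutting planes, e.g. [6] | $m$ fixed features | $\tilde O(m^2)$ bits |
| **This work, upper bound** | **any convex class** | $\tilde O(1+\mathrm{fat}_{c\varepsilon})$ bits |
| **This work, lower bound** | **any class** | $\Omega(\mathrm{fat}_{C\varepsilon})$ bits |

*Table I: Cost of accuracy $\varepsilon$ for convex Lipschitz losses on a fixed network.*

The contributions are as follows.

- We give a protocol whose communication is nearly linear in the fat-shattering dimension (Thms. 1 and 2). Agents may have different classes, losses and input distributions. Under Slater's condition, the output itself satisfies every constraint.
- We prove a matching lower bound for each individual class (Thm. 3).
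- We obtain the exact exponents for Sobolev kernels, for the worst Lipschitz kernels, and for adaptive bandwidths (Sec. V).

**Discussion of Rates.** Event-triggered kernel methods [3], [4] save messages but do not identify the optimal cost. Sharp nonparametric results such as [11] concern identically distributed data. Communication nearly linear in the dimension was known for realizable classification [8], [9]. For nonsmooth optimization in $m$ variables, interior point methods reach $\tilde O(m^{1.5})$ bits on flow problems [7]; see also [6]. The sequential fat-shattering dimension is used in [12] to bound the number of full subgradient queries. We know of no earlier characterization of the bit cost for general convex classes.

Several ingredients have precedents. Subtracting stored tangents is a form of variance reduction [13]. Wice [14] controls the variance by the tangent error, and measures progress by the objective gap plus that error, as we do. Volumes of thickened convex sets serve as potentials in [15], [16], and our potential is built from the $\ell_1$ intrinsic volumes of [17]. Lemma 1 adapts a triangular construction from the theory of widths [18]. The main new step is the combination of Lemmas 3 and 4. They provide the tail behavior of a log-concave distribution, at a cost set by the entropy of the class and with no knowledge of the input distributions.

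## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected symmetric network with $V\ge2$ agents and $E$ directed edges. Agent $i$ has a distribution $\mathbb P_i$ of pairs $(x,y)$, a loss $\ell_i$, a class $\mathcal F_i$ of functions on $\mathcal X$, and a regularizer $\Omega_i$. The problem of [1], with the objective averaged over agents, is

$$
\begin{aligned}
S^\star=\min_{f_i\in\mathcal F_i}\ &S(\mathbf f):=\frac1V\sum_i\Big(\mathbb E_{\mathbb P_i}\ell_i(f_i(x),y)+\Omega_i(f_i)\Big)\\
\text{s.t. }\ &H_{ij}(\mathbf f):=\mathbb E_{\mathbb P_i}h_{ij}(f_i(x),f_j(x))\le\gamma_{ij},\quad (i,j)\in\mathcal E .
\end{aligned}\tag{1}
$$

In [1], $\mathcal F_i$ is an RKHS ball and $\Omega_i$ is a multiple of the squared norm. An *$\varepsilon$-solution* has $S\le S^\star+\varepsilon$ and $H_{ij}\le\gamma_{ij}+\varepsilon$ on every edge. In the *consensus problem*, the classes coincide and all agents must output the same function, whose objective must be within $\varepsilon$ of the best common choice.

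Agents exchange bits along edges, and agent $i$ outputs $f_i$. As usual in communication complexity, local computation and storage are free, and timing carries no information.

### A. Model Complexity of a Function Class

A class $\mathcal F$ *$r$-shatters* a set $B$ if there are thresholds $\vartheta_x$ such that, for each $\sigma\in\{\pm1\}^B$, some $f_\sigma\in\mathcal F$ has $\sigma_x(f_\sigma(x)-\vartheta_x)\ge r$ on $B$. The largest size of such a set is $\mathrm{fat}_r(\mathcal F)$.

Let $N(W,r)$ be the least number of closed axis-parallel cubes of side $r$ that cover $W$. By [19, Lemma 3.5], for $W\subset[-2,2]^n$ and $0<r\le4$,

$$
\ln N(W,r)\le C\,\mathrm{fat}_{r/8}(W)\ln^2(8n/r).\tag{2}
$$

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**Remark 1 (Model order).** Let $r\le1$. Suppose every function in a $[-1,1]$-valued class is uniformly within $r/2$ of a linear combination of $m$ atoms from a fixed family of $A$ atoms. Then

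$$
\mathrm{fat}_r\le Cm\ln(2A/r).\tag{3}
$$

Indeed, $A^m(C/r)^m$ sup-norm balls of radius $3r/4$ cover the class, while the functions $f_\sigma$ are $2r$-separated. Any uniform bound on the model order thus becomes, through Thm. 2, a bound on communication.

## III. Algorithm Development

Each Lagrangian of (1) can be written in the form

$$
\min_{z\in K}F(z):=\sum_a c_a\psi_a(z),\qquad c_a>0,\quad\sum_ac_a\le1,\tag{4}
$$

as shown in Appendix B. Here $K\subset[-1,1]^I$ is a nonempty compact convex set known to all, and $n=|I|$. Each of the finitely many terms is known to one agent. The function $\psi_a$ is convex, depends on at most two coordinates $k(a),k'(a)$, is 1-Lipschitz in the maximum norm, and satisfies $|\psi_a|\le1$ on the cube. A *tangent* of $\psi_a$ at a point is an affine minorant that is exact there. Its slope has $\ell_1$ norm at most one.

Fix a resolution $\alpha\in(0,1/4]$ and an integer $d\ge\max\{1,\ln N(K,\alpha)\}$. Put

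$$
L=\ln(nV/\alpha),\qquad \nu=1+\lceil\log_2V\rceil,\qquad\bar\alpha=400\nu^2\alpha .
$$

**Random Cells.** Exponential weights on a finite cover of $K$ can have heavy tails, in which case one message makes little progress. We put the weights on convex cells instead.

Let $K'\subset K$ be nonempty, compact and convex. Let $U$ be continuous and convex on $K'$, and let $\lambda\in(0,\infty)^I$. With $Q_\lambda=\prod_k[0,1/\lambda_k]$, define

$$
\mathcal C(x,u)=\{z\in K':U(z)\le u,\ x-z\in Q_\lambda\},\qquad(x,u)\in\mathbb R^I\times\mathbb R .
$$

Draw $(x,u)$ with density proportional to $e^{-u}$ on the set where this cell is nonempty. Write $\mathbb E_{\mathcal C}$ for the expectation, and let $\zeta$ be the point of the cell with least Euclidean norm. The *center* and the *widths* are

$$
\bar z=\mathbb E_{\mathcal C}\,\zeta\in K',\qquad w_k=\mathbb E_{\mathcal C}\operatorname{osc}_{\mathcal C}z_k,\tag{5}
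$$

where $\operatorname{osc}$ means maximum minus minimum.

**Resolution Update.** Making the cells narrow in every coordinate at all times would be too expensive. We always resolve a set $J_0$ of at most $3d$ coordinates, given by Lemma 1, and move the remaining resolution toward coordinates that have been wide.

Start with $U_1=0$ and the uniform distribution $q_1$ on $I$. In round $t\le T$, let $z_t,w_t$ be given by (5) for $U_t$ and $\lambda_t=(\mathbf 1_{J_0}+d\,q_t)/\alpha$. After a convex function $\phi_t$ is announced, set

$$
U_{t+1}=U_t+\phi_t,\qquad q_{t+1,k}\propto q_{t,k}\big(1+\theta w_{t,k}/\alpha\big),\qquad\theta=L/T.\tag{6}
$$

Every agent can compute these quantities from the announcements alone.

**Tangent Update.** The owner of term $a$ stores an average $m_a$ of its past tangents. The sum $M=\sum_ac_am_a$ is published approximately once per phase, so that sampling is needed only for the difference $F-M$. Algorithm 1 uses $\delta=c/L$, $T=\lceil CdL^4/\delta^2\rceil$ and a large constant $C_1$. All messages travel on a spanning tree.

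---

**Algorithm 1: Exponential weights on cells with tangent averaging**

Fix a public point $\hat z\in K$. Let $m_a$ be a tangent of $\psi_a$ at $\hat z$, and set $G=2$. While $G\ge C_1\bar\alpha$, run the following phase.

1. Use Lemma 5 to publish an affine $P$ with $|P-M+F(\hat z)|\le\bar\alpha$ on $K$. Restart (6) on $K'=\{z\in K:|P(z)|\le2G\}$.
2. For $t=1,\dots,T$:
   - For each term, its owner takes a tangent $\tau_{a,t}$ at $z_t$ and computes
   $$g_a(z)=c_a\big[(\tau_{a,t}-m_a)(z)-(\tau_{a,t}-m_a)(z_t)\big],\qquad s_a=\alpha c_a+\mathbb E_{\mathcal C}\max_{\mathcal C}|g_a| .$$
   Each agent rounds its total score up to a multiple of $\alpha/V$ by increasing one of its scores.
   - The agents compute $s=\sum_as_a$ and draw $a$ with probability $s_a/s$.
   - Let $\chi=g_a/s_a$. The owner broadcasts the coordinates and slopes of $\chi$, rounding each slope to within $\delta/4$. This defines an affine $\tilde\chi$ that vanishes at $z_t$ and has $|\tilde\chi-\chi|\le\delta$ on $K$.
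   - If $s>8G$ (a *cut round*), put $\phi_t=\delta\max\{\tilde\chi,0\}$. Otherwise (a *gradient round*), put $\phi_t=\frac{\delta}{8G}\big(P-P(z_t)+s\tilde\chi\big)$. Apply (6).
3. Replace $\hat z$ and $m_a$ by the averages of $z_t$ and $\tau_{a,t}$ over the gradient rounds. Halve $G$.

Return $\hat z$. Return it early if $K'$ is empty or a phase has no gradient round.

---

## IV. Convergence Analysis

We first state the guarantee for problem (4).

**Theorem 1.** *Algorithm 1 sends $O(dL^8)$ bits on each link. With probability at least $1/2$, it returns a point $\hat z\in K$, known to all agents, with $F(\hat z)\le\min_KF+C_1\bar\alpha$.*

The proof is in Appendix A. The cost does not depend on the number of terms, and depends on $n$ and $1/\alpha$ only through $d$ and logarithms. For problem (1) we impose the following conditions.

**Assumption 1.** The domain $\mathcal X$ is finite. Each $\mathcal F_i\subset[-1,1]^{\mathcal X}$ is compact and convex, and $\Omega_i:\mathcal F_i\to[0,1]$ is convex and lower semicontinuous. These objects, the graph and the tolerances $\gamma_{ij}\in[0,1]$ are public.

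**Assumption 2.** The functions $\ell_i(\cdot,y)$ on $\mathbb R$ and $h_{ij}$ on $\mathbb R^2$ are convex and 1-Lipschitz in the maximum norm. They take values in $[0,1]$ when their arguments lie in $[-1,1]$.

**Assumption 3.** Each $\mathbb P_i$ is finitely supported and known to agent $i$. Problem (1) is feasible.

Corollary 1 extends the result to continuous domains and sampled data. Define

$$
D=1+\max_i\mathrm{fat}_{c\varepsilon/\nu^2}(\mathcal F_i),
$$

and let $\tilde O$ hide a fixed power of $\ln(V|\mathcal X|/(\varepsilon\beta))$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\varepsilon,\beta\in(0,1/2]$. There are protocols that achieve the following with probability at least $1-\beta$.*

*(i) They find an $\varepsilon$-solution of (1) using $\tilde O(EVD+E^2)$ bits per link.*

*(ii) Suppose some point satisfies all constraints with slack $\xi\ge\varepsilon$. At the same cost, they find a point with $H_{ij}\le\gamma_{ij}$ on every edge and $S\le S^\star+(1+2/\xi)\varepsilon$.*

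*(iii) They solve the consensus problem using $\tilde O(D)$ bits per link.*

The dependence on the class cannot be improved beyond logarithms and the change of scale.

**Theorem 3.** *Let all agents use one class $\mathcal F$, with $\Omega_i=0$, $h_{ij}(u,v)=|u-v|/2$ and $\gamma_{ij}=0$. Split the agents into two nonempty groups. A protocol that finds an $\varepsilon$-solution with probability at least $1/2$, for all admissible losses and distributions, must in the worst case send at least*

$$
\tfrac16\,\mathrm{fat}_{r}(\mathcal F)-2
$$

*bits between the groups, where $r=8(V+1)\varepsilon$. For the consensus problem, the same holds with $r=16\varepsilon$.*

Appendices B and C contain the proofs. The bounds match for proximity constraints on any fixed network. For consensus they match on all networks, up to logarithmic factors in the cost and the scale.

**Corollary 1.** *Let the inputs lie in $[0,1]^p$, and let the classes be uniformly closed and share a Hölder bound. Let each $\mathbb P_i$ be arbitrary and accessible only through independent samples. Given enough samples, Thm. 2 holds for the population problem, up to constant factors in $\varepsilon$ and $\beta$, with $\ln|\mathcal X|=O(\ln(1/\varepsilon))$. For unit balls of kernels bounded by one, $O(\varepsilon^{-2}\ln(E/\beta))$ samples per agent suffice.*

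For kernel balls, the optimal communication is therefore attained with the usual $\varepsilon^{-2}$ sample size.

## V. Results for Kernel Classes

In this section the network, $p$ and $\beta$ are fixed. Constants may depend on them and on the kernel.

**Corollary 2.** *The number of bits per link needed for an $\varepsilon$-solution on $[0,1]^p$ is:*

*(a) $\tilde O(\varepsilon^{-2p/(p+1)})$ for the unit ball of any Lipschitz kernel bounded by one;*

*(b) $\tilde\Theta(\varepsilon^{-p/s})$ for a ball of the Sobolev space $H^s$, where $s>p/2$;*

*(c) $\tilde\Theta(\varepsilon^{-1})$ for the closure of the class*

$$
\Big\{\sum_jb_j\,e^{-\|x-x_j\|^2/2\sigma_j^2}:\ \sum_j|b_j|\le1,\ x_j\in[0,1]^p,\ \sigma_j\in[\sigma_0,1]\Big\},
$$

*provided $\sigma_0$ is at most a small multiple of $\varepsilon^{1/p}$. Here the hidden factors include powers of $\ln(2/\sigma_0)$.*

Part (a) covers the kernels for which [1] bounds the model order, and its exponent is below 2 in every dimension. The exponent is attained by the Laplace kernel, whose space is $H^{(p+1)/2}$. Part (c) allows every dictionary element of every agent its own bandwidth. Both corollaries are proved in Appendix D.

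## VI. Conclusion

For convex classes, the communication needed to learn in a heterogeneous network is determined by the complexity of the model. Neither nonsmooth losses nor differences between the agents' distributions change its order.

The result concerns bits only. The protocol stores local samples, uses many rounds, and computes high-dimensional expectations, and we do not claim that it is computationally efficient. An efficient version remains open, as does the best dependence on $V$ and $E$ in Thm. 2(i).

## Appendix A: Proof of Thm. 1

The proof uses Lemmas 4 and 5 of the supplementary material. Fix a minimizer $z^\star$ of (4). We maintain the invariant

$$
F(\hat z)-M(z^\star)\le G.\tag{7}
$$

It holds initially because $F(\hat z)=M(\hat z)$ and $M$ is 1-Lipschitz. Since $M(z^\star)\le F(z^\star)\le F(\hat z)$, it bounds both the optimality gap and $F(z^\star)-M(z^\star)$ by $G$.

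Condition on the start of a phase at which (7) holds. Then $|P(z^\star)|\le G+\bar\alpha$, so $z^\star\in K'$. In both kinds of round, $|\phi_t|\le\delta(1+|\chi|)$ on $K'$ and $\mathbb E_{\mathcal C}\max_{\mathcal C}|\chi|\le1$. Lemma 4 therefore applies along every sample path. Put

$$
\omega_t=\bar\alpha+\sum_ac_a(w_{t,k(a)}+w_{t,k'(a)}),\qquad \Lambda_t=\mathbb E_{\mathcal C}\min_{\mathcal C}\phi_t-\phi_t(z^\star).
$$

The lemma and the choice of $T$ give

$$
\sum_t\omega_t\le C\bar\alpha T,\qquad\sum_t\Lambda_t\le C\delta^2T.\tag{8}
$$

We next bound from below the mean $\mathbb E_a\Lambda_t$ over the sampled term. Replacing $\tilde\chi$ by $\chi$ changes $\Lambda_t$ by at most $2\delta^2$. Let $o_a=\mathbb E_{\mathcal C}\operatorname{osc}_{\mathcal C}g_a$. The slope of $g_a$ has $\ell_1$ norm at most $2c_a$, so $\sum_ao_a\le2\omega_t$. Also $\mathbb E_{\mathcal C}\,g_a(\zeta)=g_a(z_t)=0$.

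**Cut rounds.** Write $(\cdot)_+$ for the positive part. Since $g_a(\zeta)$ has mean zero,

$$
\mathbb E_{\mathcal C}\min_{\mathcal C}(g_a)_+\ge\tfrac12\mathbb E_{\mathcal C}|g_a(\zeta)|-o_a\ge\tfrac12\mathbb E_{\mathcal C}\max_{\mathcal C}|g_a|-\tfrac32o_a .
$$

The sum over $a$ is at least $(s-2\alpha)/2-3\omega_t\ge s/2-4\omega_t$.

For the comparator, $\tau_{a,t}\le\psi_a$ and $(\tau_{a,t}-m_a)(z_t)\ge0$ give $g_a(z^\star)_+\le c_a(\psi_a-m_a)(z^\star)$. These bounds sum to at most $G$. As $s>8G$,

$$
\mathbb E_a\Lambda_t\ge\frac\delta s\Big(\frac s2-4\omega_t-G\Big)-2\delta^2\ge\frac{\delta}{8G}(3G-4\omega_t)-2\delta^2 .
$$

In such a round, define $R_t=3G$.

**Gradient rounds.** Now $\phi_t$ is affine and vanishes at $z_t$, so $\mathbb E_{\mathcal C}\min_{\mathcal C}\phi_t\ge-\mathbb E_{\mathcal C}\operatorname{osc}_{\mathcal C}\phi_t$. The accuracy of $P$ gives

$$
\mathbb E_{\mathcal C}\operatorname{osc}_{\mathcal C}P\le2\omega_t,\qquad P(z_t)-P(z^\star)\ge M(z_t)-M(z^\star)-2\omega_t .
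$$

In such a round, define

$$
R_t=M(z_t)-M(z^\star)-\sum_ag_a(z^\star)=F(z_t)-\sum_ac_a\tau_{a,t}(z^\star).\tag{9}
$$

This is nonnegative because $F(z_t)\ge F(z^\star)$ and tangents are minorants. Collecting terms, we find that rounds of both kinds satisfy

$$
\mathbb E_a\Lambda_t\ge\frac{\delta}{8G}(R_t-6\omega_t)-2\delta^2 .
$$

**Progress of a phase.** Sum over $t$, take expectations, and use (8). This gives $\mathbb E\sum_tR_t\le C(\delta G+\bar\alpha)T$. By Markov's inequality, $\sum_tR_t\le GT/4$ except with probability $C(\delta+\bar\alpha/G)$.

When this bound holds, at most $T/12$ rounds are cuts, so the average of (9) over the gradient rounds is at most $G/2$. By convexity of $F$, Step 3 restores (7) with $G/2$ in place of $G$.

There are $O(L)$ phases, and the ratios $\bar\alpha/G$ sum to at most $2/C_1$. The total failure probability is at most $C(\delta L+1/C_1)$, which is at most $1/2$ for suitable constants. On success, (7) holds at termination with $G<C_1\bar\alpha$.

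**Communication.** In each round, subtree totals of the scores are passed to the root. These are multiples of $\alpha/V$ of size $O(1)$. A token then walks down the tree at random to select the owner. The slopes of $\chi$ are at most $2/\alpha$ in magnitude. A round thus costs $O(L)$ bits per link. Each of the $O(L)$ phases has $O(dL^6)$ rounds, and its Step 1 costs $O(dL^7)$ bits. ∎

## Appendix B: Proof of Thm. 2

The failure probability in Thm. 1 drops to any $\beta'$ after $O(\ln(1/\beta'))$ independent runs. The agents evaluate each output to within $\alpha$ and keep the best, which adds $2\alpha$ to the error. We take $\beta'$ small enough for a union bound over all calls below.

**Part (i).** Let

$$
K=\prod_i\{(f_i,\rho_i):f_i\in\mathcal F_i,\ \Omega_i(f_i)\le\rho_i\le1\}.
$$

Let $\bar S$ be the objective with $\rho_i$ in place of $\Omega_i(f_i)$. Then $\bar S\ge S$, and its constrained minimum is $S^\star$. Take $\alpha$ to be a small multiple of $\varepsilon/\nu^2$. By (2), we may take $d=O(VDL^2)$.

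For a level $v\in[-1,2]$, put $\Phi=(\bar S-v,(H_{ij}-\gamma_{ij})_{ij})$. For $\mu$ in the probability simplex of $\mathbb R^{E+1}$, the function $\frac12\langle\mu,\Phi\rangle$ has the form (4), up to an additive constant. We search over $\mu$ by cutting planes and recover a primal point as in [21].

Set $\varepsilon'=\varepsilon/8$ and start with the whole simplex. At step $l$, let $\mu^l$ be the centroid of the remaining region. Compute an $\varepsilon'$-minimizer $z^l$ of $\langle\mu^l,\Phi\rangle$. Broadcast a vector $\hat\Phi^l$ within $\varepsilon'$ of $\Phi(z^l)$ in every entry.

- If $\langle\mu^l,\hat\Phi^l\rangle>2\varepsilon'$, then $\langle\mu^l,\Phi\rangle>0$ throughout $K$. Report that $v<S^\star$.
- Otherwise, keep only those $\mu$ with $\langle\mu,\hat\Phi^l\rangle>2\varepsilon'$.

A half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume [20]. Unless we report $v<S^\star$, after $O(E\ln(1/\varepsilon'))$ steps less than a fraction $(\varepsilon'/8)^E$ of the simplex remains.

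At that point no $\mu$ has $\langle\mu,\hat\Phi^l\rangle>3\varepsilon'$ for all $l$. Otherwise, since $\|\hat\Phi^l\|_\infty\le4$, the copy of the simplex shrunk toward $\mu$ by the factor $\varepsilon'/8$ would have survived. By the minimax theorem, some convex combination of the $\hat\Phi^l$ has all entries at most $3\varepsilon'$. The same combination of the $z^l$ has $\Phi\le\varepsilon/2$ in every entry.

Each level therefore yields either such a point or a certificate that $v<S^\star$. Since $-1<S^\star\le2$, bisection to precision $\varepsilon/2$ gives an $\varepsilon$-solution. There are $\tilde O(E)$ steps in all, each costing $\tilde O(VD+E)$ bits per link.

**Part (ii).** Tighten the tolerances to $\gamma_{ij}-\varepsilon$, as in [1]. Mixing an optimizer with the strictly feasible point, with weight $\varepsilon/\xi$ on the latter, meets the tighter constraints. It raises the objective by at most $2\varepsilon/\xi$. Now apply (i).

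**Part (iii).** Apply the amplified Thm. 1 to $\bar S/2$ on the set $\{(f,\rho):f\in\mathcal F,\ \frac1V\sum_i\Omega_i(f)\le\rho\le1\}$. Here $d=O(DL^2)$. ∎

## Appendix C: Proof of Thm. 3

Let $B$ be an $r$-shattered set of size $m=\mathrm{fat}_r(\mathcal F)\ge1$, and draw $\sigma\in\{\pm1\}^B$ uniformly. Each agent in the larger group receives the uniform distribution on $\{(x,f_\sigma(x)):x\in B\}$ and the loss $|u-y|/2$. The other agents receive zero loss and a fixed distribution. Then $S^\star=0$.

Choose an edge $(i,j)$ from the larger group to the other. In an $\varepsilon$-solution, the means over $B$ of $|f_i-f_\sigma|$ and $|f_i-f_j|$ are at most $2V\varepsilon$ and $2\varepsilon$. In the consensus problem, the mean of $|f_j-f_\sigma|$ is at most $4\varepsilon$. In both cases the mean of $|f_j-f_\sigma|$ is at most $r/4$. Hence $\operatorname{sign}(f_j(x)-\vartheta_x)=\sigma_x$ on at least three quarters of $B$.

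By Hoeffding's inequality, a fixed function has this property with probability at most $e^{-m/8}$. Fix the protocol's coins so that it succeeds for at least half of the vectors $\sigma$. If at most $b$ bits cross between the groups, agent $j$ has at most $2^{b+1}$ possible outputs. Thus $2^{b+1}e^{-m/8}\ge1/2$, which gives $b\ge m/6-2$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

**Corollary 1.** Round the inputs to a grid of $\varepsilon^{-O(1)}$ points, fine enough that no function changes by more than $\varepsilon/2$. Restricting a class to the grid does not increase its fat-shattering dimension. Give each restricted function the least regularizer value among its extensions, and output such an extension, chosen by a public rule.

Hoeffding's inequality over a finite cover shows that, with enough samples, all empirical losses and constraints are uniformly within $\varepsilon/2$ of their means. An $\varepsilon$-solution of the rounded empirical problem with tolerances $\min\{1,\gamma_{ij}+\varepsilon\}$ is then a $3\varepsilon$-solution of (1). The consensus case is the same, and (ii) follows from (i) as before.

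A unit kernel ball has Rademacher complexity at most $m^{-1/2}$ on $m$ samples. A 1-Lipschitz function of two classes has complexity at most $\sqrt2$ times the sum of their complexities [22]. Symmetrization and McDiarmid's inequality give the stated sample size. ∎

**Corollary 2.** It suffices to estimate $\mathrm{fat}_r$.

(a) Suppose $m$ points are $r$-shattered, with $m$ large. A grid with at most $m/2$ cells yields $m'\ge m/4$ disjoint pairs $(x_l,x_l')$ at distance $O(m^{-1/p})$. For independent random signs $\sigma_l$,

$$
2rm'\le\mathbb E\sup_{\|f\|\le1}\sum_l\sigma_l\big(f(x_l)-f(x_l')\big)\le\Big(\sum_l\|\kappa(x_l,\cdot)-\kappa(x_l',\cdot)\|^2\Big)^{1/2}.
$$

Since $\kappa$ is Lipschitz, the right side is $O\big((m'm^{-1/p})^{1/2}\big)$. Therefore $m=O(r^{-2p/(p+1)})$.

(b) The sup-norm entropy of a Sobolev ball at scale $r$ is $O(r^{-p/s})$ [23], which bounds $\mathrm{fat}_r$. Conversely, $m$ disjoint smooth bumps of width of order $m^{-1/p}$ and height of order $m^{-s/p}$ fit in the ball for every choice of signs.

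(c) Group the Gaussians by bandwidth range $(2^{-j-1},2^{-j}]$ and by the dyadic cube of side $2^{-j}$ containing the center. At any point, the suprema of the groups sum to at most some $B=O(\ln(2/\sigma_0))$. Deleting all groups of total absolute weight below $r/B$ changes a function by at most $r$, and leaves at most $B/r$ groups.

The Gaussians of one group are below $r$ outside a common ball of radius $O(2^{-j}\sqrt{\ln(2/r)})$. Inside it, Taylor expansion approximates them to within $r$ by polynomials of degree $O(\ln(2/r))$. Every function in the class is thus within $3r$ of a combination of $O((B/r)\ln^p(2/r))$ monomials restricted to these balls. By (3), $\mathrm{fat}_{6r}=\tilde O(1/r)$.

Conversely, center $m$ Gaussians on a regular grid, with bandwidth a small multiple of $m^{-1/p}$ and weights $\pm1/m$. They shatter the grid at scale $1/(2m)$. ∎

## References

[1] H. Pradhan, A. S. Bedi, A. Koppel, K. Rajawat, "Adaptive kernel learning in heterogeneous networks," arXiv:1908.00510.

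[2] A. Koppel, S. Paternain, C. Richard, A. Ribeiro, "Decentralized online learning with kernels," arXiv:1710.04062.

[3] M. Kamp, S. Bothe, M. Boley, M. Mock, "Communication-efficient distributed online learning with kernels," arXiv:1911.12899.

[4] P. Xu, Y. Wang, X. Chen, Z. Tian, "COKE: Communication-censored decentralized kernel learning," arXiv:2001.10133.

[5] J. Acharya, C. De Sa, D. J. Foster, K. Sridharan, "Distributed learning with sublinear communication," arXiv:1902.11259.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[7] J. van den Brand, Z. Song, A. Weng, "Computing flows in subquadratic space," arXiv:2605.09547.

[8] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour, "Distributed learning, communication complexity and privacy," *COLT*, 2012.

[9] M. Braverman, G. Kol, S. Moran, R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547.

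[10] D. Kane, R. Livni, S. Moran, A. Yehudayoff, "On communication complexity of classification problems," arXiv:1711.05893.

[11] A. Zaman, B. Szabó, "Distributed nonparametric estimation under communication constraints," arXiv:2204.10373.

[12] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687.

[13] R. Johnson, T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

[14] A. Wice, "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496.

[15] A. Liu, R. Paes Leme, J. Schneider, "Optimal contextual pricing and extensions," *SODA*, 2021.

[16] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.

[17] T. Leinster, "Integral geometry for the 1-norm," *Adv. Appl. Math.*, 2012.

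[18] B. Mityagin, G. Henkin, "Inequalities between $n$-diameters," *Proc. Seminar on Functional Analysis*, Voronezh, 1963.

[19] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, 1997.

[20] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

[21] A. Nemirovski, S. Onn, U. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[22] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[23] M. Birman, M. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, 1967.

[24] A. Prékopa, "Logarithmic concave measures with application to stochastic programming," *Acta Sci. Math. (Szeged)*, 1971.

# Supplementary Material

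We use the notation of Sec. III. The set $\bar K=K-K$ is symmetric and convex, and it is covered by at most $e^{2d}$ cubes of side $2\alpha$. For $J\subset I$, put

$$
K[J]=\{\Delta\in\bar K:|\Delta_k|\le\alpha\text{ for all }k\in J\}.
$$

## Appendix E: Statement and Proof of Lemma 1

Once $O(d)$ suitable coordinates are fixed, the remaining entropy falls at least inversely with the scale.

**Lemma 1.** *There is a set $J_0$ with $|J_0|\le3d$ such that, with $\Gamma=CdL^2$,*

$$
\ln N(K[J_0],r)\le\Gamma\alpha/r\qquad\text{for all }r\ge2\alpha .
$$

*Proof.* Put $m=3d$ and start with $J=\emptyset$. While $|J|<m$ and, for some $r\ge8\alpha$, the class $K[J]$ $r$-shatters a set of size $\lceil8m\alpha/r\rceil$, add that set to $J$. Call the added sets $B_l$ and their scales $r_l$. Each is disjoint from the earlier ones, since elements of $K[J]$ are bounded by $\alpha$ on $J$. Each has size at most $m$.

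Suppose the process ends with $|J|\ge m$. Then $|J|<2m$, so the weights $\pi_l=4\alpha/r_l\le|B_l|/(2m)$ sum to less than one. For $\sigma\in\{\pm1\}^J$, let $\Delta_l^\sigma$ be the shattering function of stage $l$ for the restriction of $\sigma$ to $B_l$. Then $\sum_l\pi_l\Delta_l^\sigma\in\bar K$.

Take two sign vectors. Let $B_l$ be the first block on which they differ, and let $k\in B_l$ be a coordinate where they differ. Earlier stages contribute equally to the two sums. At coordinate $k$, stage $l$ contributes a difference of at least $2\pi_lr_l=8\alpha$, and the later stages together contribute at most $2\alpha$. So $\bar K$ contains at least $2^{3d}>e^{2d}$ points, no two in one cube of side $2\alpha$. This is a contradiction.

The process therefore ends at a set $J_0$ with $|J_0|<m$ and $\mathrm{fat}_r(K[J_0])<8m\alpha/r$ for all $r\ge8\alpha$. Inequality (2) gives the claim for $64\alpha\le r\le4$. For $2\alpha\le r<64\alpha$, use $\ln N\le2d$. For $r>4$, one cube suffices. ∎

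## Appendix F: Statement and Proof of Lemma 2

Define the potential

$$
Z(\lambda,U)=\Big(\prod_k\lambda_k\Big)\iint e^{-u}\,\mathbf 1\{\mathcal C(x,u)\ne\emptyset\}\,dx\,du .
$$

**Lemma 2.**

*(a) $Z$ is a polynomial in $\lambda$ with nonnegative coefficients, and $0\le\ln Z+\min_{K'}U\le d+\alpha\|\lambda\|_1$.*

*(b) $w_k=\partial\ln Z/\partial\lambda_k$.*

*(c) For continuous convex $\phi$, $\ Z(\lambda,U+\phi)\le Z(\lambda,U)\,\mathbb E_{\mathcal C}\exp(-\min_{\mathcal C}\phi)$.*

*(d) Let $\chi$ be affine and $Y=\max_{\mathcal C}|\chi|$. If $\mathbb E_{\mathcal C}Y\le1$, then $\mathbb E_{\mathcal C}\big[(1+Y)^2e^{(1+Y)/10}\big]\le C$.*

*Proof.* (a) For a nonempty compact convex set $W$, let $v_\lambda(W)=(\prod_k\lambda_k)\operatorname{vol}(W+Q_\lambda)$. Adding the edges of the box one at a time gives

$$
v_\lambda(W)=\sum_{A\subset I}\operatorname{vol}_{|A|}(W_A)\prod_{k\in A}\lambda_k ,
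$$

where $W_A$ is the coordinate projection and the empty set contributes one. Covering $W$ by cubes of side $r$ gives

$$
1\le v_\lambda(W)\le N(W,r)\prod_k(1+r\lambda_k)\le N(W,r)\,e^{r\|\lambda\|_1}.\tag{10}
$$

The claim follows from $Z=\int_{\min U}^\infty e^{-u}\,v_\lambda(\{U\le u\})\,du$.

(b) Fix $u$ and all entries of $x$ except $x_k$. Suppose the values of $z_k$ allowed by the remaining conditions form a nonempty interval, of length $l$. The cell is nonempty for a set of $x_k$ of length $l+1/\lambda_k$. Its width in coordinate $k$ integrates over $x_k$ to $l/\lambda_k$. After multiplication by $\lambda_k$, these two quantities are $1+\lambda_kl$ and its derivative $l$. Now integrate over the other variables.

(c) Fix $x$ with $K'\cap(x-Q_\lambda)\neq\emptyset$, and let $z_0$ minimize $U+\phi$ on this set. The contribution of $x$ to the integral defining $Z(\lambda,U+\phi)$ is

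$$
e^{-U(z_0)-\phi(z_0)}=\int_{U(z_0)}^\infty e^{-u-\phi(z_0)}\,du\le\int_{U(z_0)}^\infty\exp\Big(-u-\min_{\mathcal C(x,u)}\phi\Big)du ,
$$

because $z_0$ belongs to each of these cells. Integrate over $x$.

(d) The set of triples $(z,x,u)$ with $z\in\mathcal C(x,u)$ is convex. Hence the law of $(x,u)$ is log-concave, and $Y_\pm=\max_{\mathcal C}(\pm\chi)$ are concave functions of $(x,u)$. By [24], a log-concave density satisfies $\Pr((1-\pi)A+\pi B)\ge\Pr(A)^{1-\pi}\Pr(B)^\pi$ for convex sets $A,B$ and $0<\pi<1$. So $y\mapsto\Pr(Y_\pm\ge y)$ is log-concave.

Since $|Y_\pm|\le Y$, Markov's inequality gives $\Pr(Y_\pm\ge-4)\ge3/4$ and $\Pr(Y_\pm\ge4)\le1/4$. Log-concavity then gives $\Pr(Y_\pm\ge4+8y)\le3^{-y}/4$ for $y\ge0$. Finally, $Y=\max\{Y_+,Y_-\}$ and $(\ln3)/8>1/10$. ∎

## Appendix G: Statement and Proof of Lemma 3

Call $\lambda$ *admissible* if $\lambda_k\ge1/\alpha$ on $J_0$ and $\|\lambda\|_1\le8d/\alpha$.

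**Lemma 3.** *For every admissible $\lambda$ and all $K'$ and $U$,*

$$
\max_kw_k\le2\Gamma\alpha,\qquad\sum_k\lambda_kw_k\le25d,\qquad\sum_k\lambda_kw_k^2\le C\alpha dL^3 .
$$

*Proof.* The difference of two points of a cell lies in $K[J_0]$. At $r=2\Gamma\alpha$, Lemma 1 gives $\ln N\le1/2$, so one cube covers $K[J_0]$. This proves the first bound.

For $A\subset I$, let $\lambda^A$ be $\lambda$ with its entries in $A$ tripled. By Lemma 2(a), $\ln Z$ is convex in the variables $\ln\lambda_k$. With Lemma 2(b) and $\ln3>1$, this yields

$$
\Sigma_A:=\sum_{k\in A}\lambda_kw_k\le\ln Z(\lambda^A,U)-\ln Z(\lambda,U).\tag{11}
$$

For $A=I$, Lemma 2(a) bounds the right side by $d+24d$. This proves the second bound.

Now fix $r\ge2\alpha$ and let $A=\{k:w_k>6r\}$. This set avoids $J_0$, since $w_k\le1/\lambda_k$. Fix $u$ and the entries of $x$ outside $A$. Let $W$ be the set of $z\in K'$ that satisfy the corresponding conditions. If $W$ is nonempty, it lies in a translate of $K[J_0]$.

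Integration over $x_A$ contributes $v_{3\lambda_A}(W_A)$ to $Z(\lambda^A,U)$ and $v_{\lambda_A}(W_A)$ to $Z(\lambda,U)$, with the same factor in front. By (10) and Lemma 1, their ratio is at most $\exp(\Gamma\alpha/r+3r\|\lambda_A\|_1)$. The definition of $A$ gives $3r\|\lambda_A\|_1\le\Sigma_A/2$. Therefore (11) implies

$$
\Sigma_A\le2\Gamma\alpha/r .
$$

Coordinates with $6r<w_k\le12r$ thus contribute at most $24\Gamma\alpha$ to $\sum_k\lambda_kw_k^2$. Since $w_k\le2$, only $O(L)$ dyadic scales $r\ge2\alpha$ occur. Coordinates with $w_k\le12\alpha$ contribute at most $300\alpha d$. ∎

## Appendix H: Statement and Proof of Lemma 4

Under the updates (6), every coordinate is narrow on average over time, and the changes of resolution add little to the regret.

**Lemma 4.** *Let $T\ge2\Gamma L$ and $\delta\le1/10$. Suppose each $\phi_t$ is continuous and convex, and $|\phi_t|\le\delta(1+|\chi_t|)$ on $K'$ for an affine $\chi_t$ with $\mathbb E_{\mathcal C}\max_{\mathcal C}|\chi_t|\le1$ in round $t$. Then, for all $k\in I$ and $z\in K'$,*

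$$
\sum_{t=1}^Tw_{t,k}\le52\alpha T,\qquad\sum_{t=1}^T\Big(\mathbb E_{\mathcal C}\min_{\mathcal C}\phi_t-\phi_t(z)\Big)\le C\delta^2T+CdL^4 .
$$

*Proof.* Each $\lambda_t$ is admissible, with $\|\lambda_t\|_1\le4d/\alpha$. Lemma 3 gives $\theta w_{t,k}/\alpha\le1$ and $\sum_kq_{t,k}w_{t,k}\le25\alpha$. The normalizing factor in (6) therefore lies in $[1,1+25\theta]$. Since $q_{T+1,k}\le1$ and $\ln(1+y)\ge y/2$ on $[0,1]$,

$$
\frac{\theta}{2\alpha}\sum_tw_{t,k}\le\ln n+25\theta T\le26L .
$$

This is the first claim.

For the second claim, we follow the potential through one round. Apply Lemma 2(c) and (d), together with $e^{-y}\le1-y+y^2e^{|y|}$, to get

$$
\ln Z(\lambda_t,U_{t+1})\le\ln Z(\lambda_t,U_t)-\mathbb E_{\mathcal C}\min_{\mathcal C}\phi_t+C\delta^2 .\tag{12}
$$

Put $\lambda'_k=\lambda_{t,k}(1+\theta w_{t,k}/\alpha)$. Then $\lambda_{t+1}\le\lambda'\le2\lambda_t$, and $Z$ is nondecreasing in $\lambda$. Apply the mean value theorem on the segment from $\lambda_t$ to $\lambda'$. By Lemma 2(b), there is an admissible $\tilde\lambda\ge\lambda_t$, with widths $\tilde w$ at $(\tilde\lambda,U_{t+1})$, such that

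$$
\begin{aligned}
\ln\frac{Z(\lambda_{t+1},U_{t+1})}{Z(\lambda_t,U_{t+1})}&\le\frac\theta\alpha\sum_k\lambda_{t,k}w_{t,k}\tilde w_k\\
&\le\frac\theta\alpha\Big(\sum_k\lambda_{t,k}w_{t,k}^2\Big)^{1/2}\Big(\sum_k\tilde\lambda_k\tilde w_k^2\Big)^{1/2}\le C\theta dL^3 .
\end{aligned}\tag{13}
$$

The last step uses Lemma 3 twice. Sum (12) and (13) over $t$, and recall that $\theta T=L$. By Lemma 2(a), $\ln Z(\lambda_1,U_1)\le5d$ and $\ln Z(\lambda_{T+1},U_{T+1})\ge-\sum_t\phi_t(z)$. The second claim follows. ∎

## Appendix I: Statement and Proof of Lemma 5

**Lemma 5.** *Suppose each agent holds an affine function. Assume that the $\ell_1$ norms of their slopes sum to at most one, and that their values at a public point $\hat z\in K$ are $O(1)$. With $O(dL^7)$ bits per link, the agents can publish an affine function that is within $\bar\alpha$ of their sum throughout $K$.*

*Proof.* Put $\eta=1/(10\nu)$. We first show that every $b\in\mathbb R^I$ has an approximation $\tilde b$, supported on $O(dL^4/\eta)$ coordinates, with

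$$
\|\tilde b\|_1\le(1+10\eta)\|b\|_1,\qquad\max_{\Delta\in\bar K}|\langle b-\tilde b,\Delta\rangle|\le\frac{11\alpha}{\eta}\|b\|_1 .\tag{14}
$$

Normalize $\|b\|_1=1$ and give coordinate $k$ the mass $|b_k|$. Any $N$ sets, each of mass above $\pi$, can be hit by at most $1+(\ln N)/\pi$ greedily chosen coordinates. Form $J$ by adding to $J_0$ hitting sets for the following families.

- For each $r=2^j\alpha$ with $1\le j\le j_*=\lceil\log_2(1/\alpha)\rceil$, cover $K[J_0]$ by cubes of side $r$ as in Lemma 1. For each cube center $y$, include $\{k:|y_k|>r\}$ if its mass exceeds $\eta\alpha/(j_*r)$.
- Cover $\bar K$ by at most $e^{2d}$ cubes of side $2\alpha$. For each center $y$, include $\{k:|y_k|>\alpha/\eta+\alpha\}$ if its mass exceeds $\eta$.

Then $|J|=O(dL^4/\eta)$.

Let $\Delta\in\bar K$ satisfy $|\Delta_k|\le\alpha/\eta$ on $J$. Then $\eta\Delta\in K[J]$. At scale $r$, the center of a cube containing $\eta\Delta$ is bounded by $\alpha+r/2\le r$ on $J$, so its set was not included. Thus $\{k:|\eta\Delta_k|>2r\}$ has mass at most $\eta\alpha/(j_*r)$. Summing over the ranges $(2r,4r]$ shows that the coordinates with $|\Delta_k|>4\alpha/\eta$ contribute at most $4\alpha$ to $\sum_k|b_k\Delta_k|$.

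In the same way, the second family shows that $\{k:|\Delta_k|>\alpha/\eta+2\alpha\}$ has mass at most $\eta$. Altogether,

$$
\langle b,\Delta\rangle\le\Big(\frac\alpha\eta+2\alpha\Big)+\eta\cdot\frac{4\alpha}\eta+4\alpha=\frac\alpha\eta+10\alpha .
$$

By Lagrange duality, the maximum of $\langle b,\Delta\rangle$ over these $\Delta$ equals

$$
\min_{\tilde b\in\mathbb R^J}\Big[\frac\alpha\eta\|\tilde b\|_1+\max_{\Delta\in\bar K}\langle b-\tilde b,\Delta\rangle\Big].
$$

Both terms are nonnegative and $\bar K$ is symmetric, so a minimizer satisfies (14).

To add the slopes, order the agents by their first visit in a depth-first tour of the spanning tree. Each agent compresses its slope by (14). Consecutive blocks are then merged in pairs: the first agent of one block sends its vector along the tour to the first agent of the preceding block, who adds and compresses again. After each compression, the entries are rounded toward zero to multiples of $\alpha/(nV)$.

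There are $\nu$ levels of compression, and each level uses a link at most twice. The total $\ell_1$ norm stays below $(1+1/\nu)^\nu<3$. The total error on $\bar K$ is therefore at most $330\nu^2\alpha+2\nu\alpha$.

Finally, broadcast the resulting slope, together with the sum of the values at $\hat z$ computed to within $\alpha$. Since $z-\hat z\in\bar K$ for $z\in K$, the error on $K$ is at most $\bar\alpha$. Each transmitted vector has $O(dL^5)$ entries of $O(L)$ bits, and a link carries $O(L)$ of them. ∎
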